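# On the Decidability of Strong Equivalence under Rule Refinement with Hidden Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logic programs written in practice contain variables and auxiliary predicates. Once these predicates are hidden, standard strong equivalence is undecidable, even without negation and function symbols. Buraglio, Dvořák and Woltran recently proposed *rule refinement*, an update modelled on abstract argumentation that may add conditions to existing rules. They studied it for propositional programs without positive bodies.

We show that this update can restore decidability. For function-free normal programs whose hidden predicates are stratified relative to the visible ones, strong equivalence under rule refinement is 2ExpTime-complete, provided that a refinement may refer to all variables of its rule. Arities, joins, positive recursion and negative cycles through visible predicates are unrestricted.

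Neither assumption can be dropped. If refinements refer only to rule heads, the problem is 2ExpTime-complete for negation-free programs, but undecidable for non-recursive programs with negation. Without stratification it is undecidable even if refinements see all variables, hidden predicates are at most unary, and there is no positive recursion.

## 1 Introduction

Strong equivalence [16] describes when one part of a logic program can be exchanged for another, whatever the rest of the program is. For function-free programs with variables it is decidable [6]. The definition, however, treats every predicate as public, so it rejects almost every rewriting that changes an auxiliary predicate. The natural remedy is to hide such predicates from the rest of the program and from the answer sets [7,14,19]. The resulting problem contains the equivalence of Datalog queries, and is therefore undecidable [21].

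A different variation comes from argumentation, where every argument remains open to new attacks. Buraglio, Dvořák and Woltran [3] transfer this feature to logic programs. Their rules carry identifiers, and an update may *refine* a rule by extending its body. For propositional programs without positive bodies, they show that the induced equivalence agrees with strong equivalence of argumentation frameworks, and that it is close to syntactic identity. With hidden predicates, it relates programs that look quite different.

**Example 1.** A court doubts a testimony if the witness is a relative of the person she vouches for. Two clerks encode this check, using the hidden predicates $kin$ and $ask$. The first starts from pairs of siblings and moves down the family tree:

$$
\begin{array}{lrl}
P:&1(x,y):& kin(x,y)\gets sib(x,y).\\
&2(x,y,u,v):& kin(x,y)\gets par(x,u),\ par(y,v),\ kin(u,v).\\
&3(x,y):& doubt\gets vouches(x,y),\ kin(x,y).
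\end{array}
$$

The second starts from the testimony and moves up:

$$
\begin{array}{lrl}
Q:&3(x,y):& ask(x,y)\gets vouches(x,y).\\
&2(x,y,u,v):& ask(u,v)\gets par(x,u),\ par(y,v),\ ask(x,y).\\
&1(x,y):& doubt\gets sib(x,y),\ ask(x,y).
\end{array}
$$

Later some birth records turn out to be forged, and rule 2 is refined by $\mathtt{not}\ forged(x,u)$. The programs still agree on $doubt$. In fact they agree after every update, although no rule of $P$ occurs in $Q$ and the proof requires induction over the family tree.

In this work we show that equivalences of this kind can be decided. A refinement can make each ground instance of a rule depend on an atom of its own. Such an atom contains all variables of the rule, so it is a *guard* in the sense of guarded logics. Guardedness is usually a restriction on the programs one may write. Here the update supplies it for every program.

We then locate the boundary of decidability. We vary how an update addresses rules, and how negation may be used. A program is *hidden-stratified* if every dependency cycle through negation contains a visible predicate. For function-free normal programs the outcome is as follows.

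| Refinements may refer to | negation-free | hidden-stratified | arbitrary |
|---|---|---|---|
| nothing (standard notion) | undecidable [21] | undecidable | undecidable |
| the head of a rule | **2ExpTime-complete** | **undecidable** | **undecidable** |
| all variables of a rule | **in 2ExpTime** | **2ExpTime-complete** | **undecidable** |

*Table 1. Deciding strong equivalence with hidden predicates. Bold entries are new.*

The last entry needs the most care. An update can disable any ground rule, including the rules that a reduction relies on. We therefore construct a program that detects whether it has been tampered with.

Proofs are given in the appendix.

## 2 Preliminaries

*Logic Programming.* Terms are variables or constants, and there are infinitely many constants. A rule has the form $a\gets B,\mathtt{not}\ C$, where $B$ and $C$ are finite sets of atoms. Its head $a$ is an atom, or is absent in the case of a *constraint*. Rules are safe: every variable occurs in $B$. A program is a finite set of rules, and we identify ground atoms with facts.

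For a set $S$ of ground atoms, the *reduct* $P^S$ contains $a\gets B$ for every ground instance of a non-constraint rule with $C\cap S=\emptyset$. The set $S$ is an *answer set* of $P$ if it satisfies $P$ and is the least model of $P^S$ [11]. By safety, answer sets contain only constants of $P$.

A program is *tight* if no cycle of its predicate dependency graph consists of positive dependencies only. For such a program, the answer sets are the models in which every true atom is the head of a ground rule with a true body [8].

*Hidden Predicates.* Predicates are either *visible* or *hidden*, with infinitely many of each kind and arity. We write $AS_v(P)$ for the set of visible parts of the answer sets of $P$. The rules of $P$ with a hidden head form $P_h$, and all others form $P_v$. We call $P$ *hidden-stratified* if its dependency graph, restricted to hidden predicates, has no cycle through negation. In particular, a visible predicate may be guessed against a hidden complement.

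*Guarded Negation.* A stratified program without constants is *negation-guarded* if the following holds in each rule. For the head and for each negated atom, some positive body atom contains all its variables and has a predicate that is extensional or belongs to a lower stratum. Query containment for these programs is in 2ExpTime. We use the following special case.

**Proposition 1 (Bárány, ten Cate and Otto [1]).** *Given a negation-guarded program and a predicate $q$, one can decide in 2ExpTime whether some finite database makes $q$ non-empty.*

*Tilings.* A domino system is a finite set $\Theta$ of tiles with relations $\Theta_1,\Theta_2\subseteq\Theta^2$. A *tiling* is a map $\mathbb N^2\to\Theta$ that sends horizontal neighbours to pairs in $\Theta_1$ and vertical neighbours to pairs in $\Theta_2$. A *periodic tiling* is such a map on a finite torus.

**Proposition 2 (Gurevich and Koryakov [12]; see also [2]).** *No algorithm accepts all domino systems with a periodic tiling and rejects all those without a tiling.*

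## 3 From Rule Refinement to Program Union

In this section we lift rule refinement to programs with variables and give a model-theoretic characterization.

### 3.1 Rule Refinement with Variables

An identifier now has arguments, which determine what an update can say about the rule.

**Definition 1 (identifiers).** A rule may carry one *identifier* $i(\bar t)$. Here $i$ is an identifier symbol of fixed arity, and $\bar t$ consists of constants and variables of the rule. A program has

- *full identifiers* if every rule has its own symbol, applied to all variables of the rule;
- *head identifiers* if every rule with head $p(\bar t)$ carries $i_p(\bar t)$, where the symbol $i_p$ depends only on $p$.

In general, several rules may share a symbol, and a rule may have no identifier.

**Definition 2 (update).** An *update* $U$ consists of a program without identifiers and finitely many *refinements* $i(\bar y):L$, at most one for each symbol $i$. The variables $\bar y$ are distinct. The set $L$ is a finite set of literals, and each of its variables outside $\bar y$ occurs in one of its positive literals. No hidden predicate occurs in $U$.

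The program $P\sqcup U$ is obtained from $P$ in two steps. For every refinement $i(\bar y):L$, the body of each rule with identifier $i(\bar t)$ is extended by $L[\bar t/\bar y]$, after the other variables of $L$ have been renamed apart. Then the rules of $U$ are added.

**Definition 3.** We write $P\sqsubseteq_r Q$ if $AS_v(P\sqcup U)\subseteq AS_v(Q\sqcup U)$ for every update $U$. The programs are *strongly equivalent under rule refinement*, written $P\equiv_r Q$, if $P\sqsubseteq_r Q$ and $Q\sqsubseteq_r P$.

For two programs with the same full identifiers, $\sqcup$ is the identifier-based update of [3], read with variables. Head identifiers address rules as the operator $\uplus$ of [3] does. Without identifiers, $\equiv_r$ is standard strong equivalence with hidden predicates. Since an update need not contain refinements, $\equiv_r$ always implies the standard notion. The converse fails.

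**Example 2.** Let $t$ be hidden. Two programs share the rules $1(x,y):t(x,y)\gets e(x,y)$ and $3(x,y):out(x,y)\gets t(x,y)$. Their rules with identifier $2(x,y,z)$ are, respectively,

$$t(x,z)\gets e(x,y),\ t(y,z)\qquad\text{and}\qquad t(x,z)\gets t(x,y),\ e(y,z).$$

Both compute the transitive closure of $e$. Now add $e(a,b)$ and $e(b,c)$, and block the instance $1(a,b)$. Only the first program still derives $out(a,c)$.

From now on we also regard identifier symbols as visible predicates. The *switched program* $P^\circ$ is obtained by moving the identifier of each rule into its positive body. A *context* is a program that has no hidden predicates and whose rules carry no identifiers. It may use the new predicates.

**Lemma 1.** *$P\sqsubseteq_r Q$ iff $AS_v(P^\circ\cup R)\subseteq AS_v(Q^\circ\cup R)$ for every context $R$.*

### 3.2 States and Closed Sets

Below, $Y$ ranges over finite sets of visible ground atoms, including identifier atoms.

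**Definition 4.** A *state* of $P$ over $Y$ is an answer set $T$ of $P^\circ_h\cup Y$ that satisfies $P^\circ_v$. For $X\subseteq Y$, let $T[X]$ be the least model of $(P^\circ_h)^T\cup X$. We say that $X$ is *closed* in $T$ if $T[X]$ satisfies $(P^\circ_v)^T$.

The visible part of $T[X]$ is $X$. For a state we have $T[Y]=T$, so $Y$ is closed in $T$.

**Lemma 2.** *Let $R$ be a context and $T$ a finite set of ground atoms with visible part $Y$. Then $T$ is an answer set of $P^\circ\cup R$ iff*

1. *$T$ is a state of $P$ and $Y$ satisfies $R$, and*
2. *no $X\subsetneq Y$ is both closed in $T$ and a model of $R^Y$.*

We call $P$ *determinate* if $P^\circ_h\cup Y$ has exactly one answer set for every $Y$. This is the condition of having enough visible atoms [15], applied to $P^\circ$. Stratified programs without constraints have exactly one answer set [11]. Hence hidden-stratified programs are determinate.

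**Proposition 3.** *Let $Q$ be determinate. Then $P\sqsubseteq_r Q$ iff for every $Y$ and every state $T$ of $P$ over $Y$,*

1. *$Q$ has a state $T'$ over $Y$, and*
2. *every set closed in $T'$ is closed in $T$.*

**Example 3.** In Example 1, call a set of visible atoms *complete* if it contains $doubt$ whenever it contains, for some $x_0,y_0,\dots,x_n,y_n$,

- $vouches(x_0,y_0)$ and $3(x_0,y_0)$,
- $par(x_j,x_{j+1})$, $par(y_j,y_{j+1})$ and $2(x_j,y_j,x_{j+1},y_{j+1})$ for all $j<n$, and
- $sib(x_n,y_n)$ and $1(x_n,y_n)$.

Each of the two programs has a state over $Y$ iff $Y$ is complete. The closed sets are then the complete subsets of $Y$. Thus $P\equiv_r Q$.

## 4 Rule Refinement Restores Decidability

Proposition 3 quantifies over sets $Y$ of unbounded size, so it is not yet an algorithm. It becomes one under the following condition.

**Definition 5.** A rule is *covered* if its head and each of its negated atoms satisfy one of the following: the atom is ground, all its variables occur in the identifier, or all its variables occur in a single positive body atom. A program is covered if all its rules are.

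Every program with full identifiers is covered. So is every negation-free program with head identifiers. One may also add covered rules without identifiers, such as projections. The two programs under comparison therefore need not match rule by rule.

**Theorem 1.** *Let $P$ and $Q$ be covered, and let $Q$ be determinate. Then $P\sqsubseteq_r Q$ can be decided in 2ExpTime. In particular, $\equiv_r$ is in 2ExpTime for covered hidden-stratified programs.*

The proof stores $X$, $Y$, $T$ and $T'$ in one database. A negation-guarded program then checks that they violate Proposition 3.

The bound cannot be improved for either kind of identifier.

**Theorem 2.** *Deciding $P\equiv_r Q$ is 2ExpTime-complete*

1. *for hidden-stratified programs with full identifiers, and*
2. *for negation-free programs with head identifiers.*

*In the first case, hardness holds even if $P$ and $Q$ have the same identifiers and only visible predicates are negated.*

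## 5 The Limits of Decidability

We now show that Theorem 1 needs both of its assumptions. Both reductions use the following criterion.

**Lemma 3.** *Let $E_1,E_2$ be binary relations and $\tau$ a partial map into $\Theta$. Let $N$ be the set of elements that have both an $E_1$-successor and an $E_2$-successor. Suppose that $N\ne\emptyset$ and that, whenever $(x,y)\in E_1$ and $(x,z)\in E_2$,*

1. *$y,z\in N$,*
2. *$(\tau x,\tau y)\in\Theta_1$ and $(\tau x,\tau z)\in\Theta_2$, and*
3. *some $u$ satisfies $(y,u)\in E_2$ and $(z,u)\in E_1$.*

*Then $\Theta$ has a tiling.*

We represent tiles by visible unary predicates $p_\theta$. Let $[\theta](x)$ abbreviate $p_\theta(x)$ together with $\mathtt{not}\ p_{\theta'}(x)$ for all $\theta'\ne\theta$. A set $Y$ defines a partial map $\tau$, where $\tau x=\theta$ iff $[\theta](x)$ holds in $Y$.

A rule containing $\mathrm{Fit}(x,y,z)$ stands for a family of rules. There is one for each triple with $(\theta,\theta')\in\Theta_1$ and $(\theta,\theta'')\in\Theta_2$, and it has $[\theta](x),[\theta'](y),[\theta''](z)$ in place of $\mathrm{Fit}(x,y,z)$.

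### 5.1 Refining by Heads

Head identifiers do not cover negated atoms, and a single such atom suffices for undecidability.

**Theorem 3.** *The relation $\equiv_r$ is undecidable for non-recursive programs with head identifiers, even if each program has only one rule that is not covered.*

### 5.2 Unstratified Hidden Predicates

With full identifiers, an update can remove any ground instance of a rule. It can thus delete an unwelcome check, and it can turn a guess into a forced choice. Nevertheless we obtain the following.

**Theorem 4.** *The relation $\equiv_r$ is undecidable for programs with the same full identifiers. This holds even if both programs are tight, all hidden predicates have arity at most one, and one program is negation-free and non-recursive.*

Given $\Theta$, we build a program $P_\Theta$ that can lose all its answer sets only if $\Theta$ has a tiling. It guesses unary predicates $c_1,\dots,c_7$ against complements $d_1,\dots,d_7$. It also has seven *modes* $m_j$, with $j\in\mathbb Z_7$. In a mode, each guess is *high* ($d_a$ is blocked), *low* ($c_a$ is blocked) or *free*. Modes 1 to 6 each come with a test.

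| Mode | Guesses | Test |
|---|---|---|
| 0 | all free | none |
| 1 | all high | $o$ |
| 2 | all low | $\neg w_1\wedge\dots\wedge\neg w_7$ |
| 3 | all free | $(o\vee o')\to(w_1\wedge\dots\wedge w_7)$ |
| 4 | 1, 2, 3 free, the others high | $o\to o'$ |
| 5 | 4, 5 free, the others high | $o'\to o$ |
| 6 | 6, 7 free, the others high | $o'\to o$ |

Only $dom$ and the $p_\theta$ are visible. For $1\le a\le7$ and $1\le j\le 6$, the program contains

$$
\begin{aligned}
c_a(x)&\gets dom(x),\ \mathtt{not}\ d_a(x),\ \mathtt{not}\ m_2.\\
d_a(x)&\gets dom(x),\ \mathtt{not}\ c_a(x),\ \mathtt{not}\ \{m_i\mid a\text{ is high in mode }i\}.\\
w_a&\gets dom(x),\ \mathtt{not}\ d_a(x).\\
k(x)&\gets c_1(x),\ c_4(x),\ c_6(x),\ c_3(z),\ c_7(z).\\
o&\gets k(x),\ c_2(y),\ c_5(y).\\
o'&\gets c_1(x),\ c_2(y),\ c_3(z),\ c_4(z),\ c_5(u),\ c_6(y),\ c_7(u),\ \mathrm{Fit}(x,y,z).\\
pass_j&\gets m_j,\ \alpha.\\
f_j&\gets \mathtt{not}\ m_{j+1},\ \mathtt{not}\ pass_j.
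\end{aligned}
$$

Here $\alpha$ ranges over the truth assignments to $o,o',w_1,\dots,w_7$ that satisfy test $j$, written as sets of literals. Finally, for each $j\in\mathbb Z_7$ there is the rule

$$m_j\gets f_{j+1},\ \mathtt{not}\ f_{j-1},\ \mathtt{not}\ \{m_i\mid i\notin\{j-1,j\}\},$$

where literals containing $f_0$ are omitted. All rules receive full identifiers. The program is tight.

Fix $Y$, and call a ground rule *on* if its identifier belongs to $Y$. A *candidate* is a set of ground atoms with visible part $Y$ and at most one mode, in which every other hidden atom is true iff it is the head of a rule that is on and has a true body.

The modes form a ring. A candidate fails to be an answer set when it passes control to the next mode, and disabling a rule of the ring makes it stop somewhere.

**Lemma 4.** *$P^\circ_\Theta\cup Y$ has no answer set iff all rules for the atoms $m_j$ and $f_j$ are on and, for $1\le j\le6$, every candidate containing $m_j$ contains $pass_j$.*

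Tests 2 and 3 certify that the relevant guesses have not been forced. Tests 4 to 6 then use these guesses to close the squares of a grid.

**Lemma 5.** *Call $Y$ successful if, for $1\le j\le6$, every candidate containing $m_j$ satisfies test $j$.*

1. *If some $Y$ is successful, then $\Theta$ has a tiling.*
2. *If $\Theta$ has a periodic tiling, then there is a successful $Y$ in which all variable-free rules are on.*

Theorem 4 follows by comparing $P_\Theta$ with a program that has no visible effect. Theorems 1 to 4 together give the bold entries of Table 1.

## 6 Discussion

We have studied strong equivalence under rule refinement for function-free normal programs with hidden predicates. For hidden-stratified programs with full identifiers it is 2ExpTime-complete, while the standard notion is undecidable. Our procedure is therefore also a sound test for the standard notion, though not a complete one. The lower bounds limit the kernel method of [3,20]. With full identifiers, no polynomial-time normal form characterizes $\equiv_r$ on hidden-stratified programs, and no computable one does so on all programs.

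Rule refinement is due to Buraglio, Dvořák and Woltran [3]. Equivalence with hidden atoms was developed for propositional programs in [7,14,15], and for programs with variables in [19]. Proposition 3 adapts these ideas, and its distinguishing contexts are those of [16]. Fandinno et al. [9] verify programs with private predicates by first-order theorem proving. They allow arithmetic, but restrict recursion and do not obtain a decision procedure.

The algorithm behind Theorem 1 is that of Bárány, ten Cate and Otto [1]. Guarded logics were applied to answer set programming by Heymans et al. [13], who require the programs themselves to be guarded. Our observation is that rule refinement removes this requirement. There is a parallel in language theory: equivalence of context-free grammars becomes decidable once rule applications are marked by parentheses [18].

The machine encoding for Theorem 2 follows a standard pattern [5]. Forcing a grid by quantifying over unary predicates is known from conservative extensions in description logics [17]. The ring of modes is inspired by digraphs that have no kernel although all their proper induced subgraphs do [10].

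Three questions remain open. We do not know the exact complexity for negation-free programs with full identifiers. The program $P_\Theta$ has cycles with an odd number of negations, so $\equiv_r$ with full identifiers may be decidable when all hidden cycles are even. Finally, Theorem 4 concerns sets of visible parts. It does not settle the variant in which answer sets must correspond one to one.

## A Omitted Proofs

**Proof of Lemma 1.** ($\Rightarrow$) Let $R$ be a context. For each identifier symbol $i$ in $P$, $Q$ or $R$, take a fresh visible predicate $i'$. Let $U$ consist of $R$, with each $i$ renamed to $i'$, and of the refinements $i(\bar y):\{i'(\bar y)\}$. Up to this renaming, $P\sqcup U$ and $Q\sqcup U$ are $P^\circ\cup R$ and $Q^\circ\cup R$.

($\Leftarrow$) Let $U$ be an update, and let $D$ be a finite non-empty set containing the constants of $P$, $Q$ and $U$. By safety, it suffices to ground over $D$. Give the refinement $i(\bar y):\emptyset$ to each symbol $i$ of $P$ or $Q$ that has none. Let $R$ consist of the rules of $U$ and, for each refinement $i(\bar y):L$, of all ground instances of $i(\bar y)\gets L$ over $D$.

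Identifier atoms are never negated in $P^\circ\cup R$. A reduct of this program thus depends only on the set $S$ of the other true atoms. In the reduct, $i(\bar c)$ is derived iff some instance of $L$ with $\bar y=\bar c$ has its positive atoms derived and its negated atoms outside $S$. Hence the least model, without its identifier atoms, is the least model of $(P\sqcup U)^S$. When that model is $S$, the constraints of the two programs are satisfied together, for the same reason.

So deleting identifier atoms maps $AS_v(P^\circ\cup R)$ onto $AS_v(P\sqcup U)$. The same holds for $Q$, and the inclusion carries over. ∎

**Proof of Lemma 2.** We use the notation $T[X]$ also when $T$ is not a state. All rules of $(P^\circ\cup R)^T$ outside $(P^\circ_h)^T$ have visible heads. This gives:

(∗) If $M$ is a model of $(P^\circ\cup R)^T$ with visible part $X\subseteq Y$, then $T[X]\subseteq M$, and $T[X]$ is a model too.

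Moreover, if $T$ is a state, then $T[X]$ is a model of this reduct iff $X$ is closed in $T$ and satisfies $R^Y$.

Let $T$ be an answer set. By (∗) and minimality, $T[Y]=T$. So $T$ is an answer set of $P^\circ_h\cup Y$, and condition 1 follows. A set $X$ violating condition 2 would give the smaller model $T[X]$.

Conversely, assume both conditions. Then $T$ satisfies $P^\circ\cup R$, so the least model $M$ of the reduct is contained in $T$. Let $X$ be its visible part. By (∗), $M=T[X]$. Hence $X$ is closed and satisfies $R^Y$. Condition 2 gives $X=Y$, and so $M=T$. ∎

**Proof of Proposition 3.** By Lemma 1 we may argue with contexts.

Assume the two conditions, and let $T$ be an answer set of $P^\circ\cup R$ with visible part $Y$. By Lemma 2, $T$ is a state. The state $T'$ has no closed set that $T$ lacks. Hence, again by Lemma 2, it is an answer set of $Q^\circ\cup R$.

Conversely, let $P\sqsubseteq_r Q$ and let $T$ be a state of $P$ over $Y$. For $R=Y$, Lemma 2 gives $Y\in AS_v(P^\circ\cup R)$. So $Q$ has a state $T'$ over $Y$, which is unique because $Q$ is determinate.

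Suppose that $X$ is closed in $T'$ but not in $T$. Then $X\ne Y$. Put

$$R=X\cup\{a\gets b\mid a,b\in Y\setminus X\}.$$

The only subsets of $Y$ that satisfy $R$ are $X$ and $Y$. By Lemma 2, $Y$ belongs to $AS_v(P^\circ\cup R)$ but not to $AS_v(Q^\circ\cup R)$, a contradiction. ∎

**Proof of Theorem 1.** Rename the hidden predicates of $P$ and $Q$ apart. Predicates that occur in neither $P^\circ$ nor $Q^\circ$ do not affect Proposition 3, so we ignore them.

We construct a stratified program $\Delta$. Its extensional predicates are all predicates of $P^\circ$ and $Q^\circ$, together with a copy $p^0$ of each visible $p$. A database thus describes four sets:

- $Y$, its visible atoms;
- $X$, given by the copies $p^0$;
- $T$, which is $Y$ together with its hidden atoms of $P$;
- $T'$, which is $Y$ together with its hidden atoms of $Q$.

For visible $p$, write $p^1=p$. For hidden $h$, let $h^0$ and $h^1$ be new intensional predicates. Superscripts extend to atoms and sets of atoms, and $e$ ranges over $\{0,1\}$.

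The first stratum contains, for each rule $a\gets B,\mathtt{not}\ C$ of $P^\circ_h$ or $Q^\circ_h$,

$$a^e\gets B^e,\ B,\ \mathtt{not}\ C.$$

The second stratum contains, for all hidden $h$ and visible $p$,

$$
\begin{aligned}
wrong&\gets h(\bar x),\ \mathtt{not}\ h^1(\bar x).\\
wrong&\gets h^1(\bar x),\ \mathtt{not}\ h(\bar x).\\
wrong&\gets p^0(\bar x),\ \mathtt{not}\ p(\bar x).
\end{aligned}
$$

For each rule $a\gets B,\mathtt{not}\ C$ of $P^\circ_v$, it also contains

$$fail^e_P\gets B^e,\ \mathtt{not}\ C,\ \mathtt{not}\ a^e,$$

where the last literal is omitted for constraints. The atoms $fail^e_Q$ are defined likewise. The third stratum is

$$
\begin{aligned}
diff&\gets \mathtt{not}\ wrong,\ \mathtt{not}\ fail^1_P,\ fail^1_Q.\\
diff&\gets \mathtt{not}\ wrong,\ \mathtt{not}\ fail^1_P,\ \mathtt{not}\ fail^0_Q,\ fail^0_P.
\end{aligned}
$$

*Correctness.* The predicates $h^1$ of $P$ compute the closure of $Y$ under those rules of $(P^\circ_h)^T$ whose bodies lie in $T$. If $T$ is an answer set of $P^\circ_h\cup Y$, this closure is $T$. Conversely, if the closure is $T$, then $T$ satisfies $(P^\circ_h)^T$ and all its atoms are derivable from $Y$, so it is an answer set. The same holds for $Q$ and $T'$.

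Hence $wrong$ is false iff $X\subseteq Y$ and $T,T'$ are answer sets of $P^\circ_h\cup Y$ and $Q^\circ_h\cup Y$, respectively. In that case $T[X]\subseteq T$, so the predicates with superscript 0 describe $T[X]$, and likewise $T'[X]$. Then $fail^1_P$ is false iff $T$ is a state, and $fail^0_P$ is false iff $T[X]$ satisfies $(P^\circ_v)^T$. The same holds for $Q$.

Since $Q$ is determinate, exactly one suitable $T'$ exists for each $Y$. The first rule for $diff$ therefore detects precisely the failures of condition 1 of Proposition 3. Where condition 1 holds, the second rule detects precisely the failures of condition 2. So $diff$ is derived on some finite database iff $P\not\sqsubseteq_r Q$.

*Guards.* The identifier of a rule is part of $B$. Since $P$ and $Q$ are covered, every non-ground head or negated atom in the first stratum has a guard in $B$, and $B$ is extensional. In the rules for the $fail$ atoms, the guard lies in $B^e$, whose predicates are extensional or belong to the first stratum. The rules for $wrong$ are guarded by their positive atoms.

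*Constants.* Let $g_1,\dots,g_\ell$, with $\ell\ge1$, be distinct constants that include those of $\Delta$. Replace them by new variables $\bar z=z_1,\dots,z_\ell$, and append $\bar z$ to every atom. Add a new extensional atom $con(\bar z)$ to every body. To the rules for $diff$, also add the literals $n_i(z_i)$ and $\mathtt{not}\ n_i(z_j)$ for all $i\ne j$, where the $n_i$ are new and extensional. These literals can be satisfied exactly by tuples of distinct values.

For each such tuple in $con$, the new program acts on the atoms ending in that tuple as $\Delta$ does, up to a renaming of constants. The old guards remain guards, and $con(\bar z)$ guards all atoms whose variables lie in $\bar z$. The result is negation-guarded and has polynomial size, so Proposition 1 applies. ∎

**Proof of Theorem 2.** Both classes consist of covered determinate programs. Membership thus follows from Theorem 1.

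*Hardness in case 1.* Alternating exponential space equals 2ExpTime [4]. Fix an alternating machine for a complete problem, and an input on which it uses $2^n$ cells, with $n$ polynomial in the input length. A configuration is a word of length $2^n$ over a finite alphabet $\Gamma$, in which exactly one letter carries the state.

We may assume that every non-final configuration has two successors and that the head avoids the two end cells. Letter $j$ of successor $e\in\{0,1\}$ is then a function $\delta_e$ of the letters $j-1,j,j+1$, with positions taken modulo $2^n$.

Positions are $n$-tuples of bits, and $\langle j\rangle$ is the tuple for $j$. Only $t$ and $goal$ are visible. The program $P$ contains the facts $bit(0)$, $bit(1)$ and $succ(1^n,0^n)$. For each $j<n$, it also contains

$$succ(\bar z\,0\,1^j,\ \bar z\,1\,0^j)\gets bit(z_1),\dots,bit(z_{n-j-1}).$$

Let the initial configuration be $\gamma_0\cdots\gamma_\ell$ followed by blanks $\square$. For all $\alpha,\beta,\gamma\in\Gamma$ and $e\in\{0,1\}$, add

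$$
\begin{aligned}
sym(x,\bar u,\gamma)&\gets succ(\bar u,\bar v),\ t(x,\bar u,\gamma),\ \mathtt{not}\ \{t(x,\bar u,\gamma')\mid\gamma'\in\Gamma\setminus\{\gamma\}\}.\\
ok_e(x,y,\bar v)&\gets succ(\bar u,\bar v),\ succ(\bar v,\bar w),\ sym(x,\bar u,\alpha),\ sym(x,\bar v,\beta),\\
&\qquad sym(x,\bar w,\gamma),\ sym(y,\bar v,\delta_e(\alpha,\beta,\gamma)).\\
up_e(x,y,0^n)&\gets ok_e(x,y,0^n).\\
up_e(x,y,\bar v)&\gets up_e(x,y,\bar u),\ succ(\bar u,\bar v),\ ok_e(x,y,\bar v).\\
init(x,\langle\ell\rangle)&\gets sym(x,\langle0\rangle,\gamma_0),\dots,sym(x,\langle\ell\rangle,\gamma_\ell).\\
init(x,\bar v)&\gets init(x,\bar u),\ succ(\bar u,\bar v),\ sym(x,\bar v,\square).\\
win_e(x)&\gets up_e(x,y,1^n),\ acc(y).\\
goal&\gets init(x,1^n),\ acc(x).
\end{aligned}
$$

For each letter $\gamma$ that carries a state, add

- $acc(x)\gets sym(x,\bar u,\gamma)$ if the state is accepting;
- $acc(x)\gets sym(x,\bar u,\gamma),\ win_e(x)$ for $e=0,1$ if it is existential;
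- $acc(x)\gets sym(x,\bar u,\gamma),\ win_0(x),\ win_1(x)$ if it is universal.

Give $P$ full identifiers. Let $Q$ be $P$ with the head $goal$ replaced by a new hidden atom. Then $Q$ has a state over every $Y$, in which all subsets of $Y$ are closed.

For any $Y$, the predicate $sym$ assigns to each constant at most one letter per position. If $init(x,1^n)$ is derived, then $x$ spells the initial configuration. If $x$ spells a non-final configuration and $up_e(x,y,1^n)$ is derived, then $y$ spells its successor $e$. By induction on derivations, a constant that spells a configuration and satisfies $acc$ spells one that leads to acceptance.

If the machine rejects, the body of the rule for $goal$ is therefore never true. Proposition 3 then gives $P\equiv_r Q$. If the machine accepts, let $Y$ describe a finite accepting tree by $t$-atoms, with one constant per node. Add all identifier atoms over these constants and those of $P$. Then the body of the rule for $goal$ is true while $goal\notin Y$. So $P$ has no state over $Y$, and $P\not\equiv_r Q$.

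*Hardness in case 2.* Containment of a Datalog query in a union of conjunctive queries is 2ExpTime-hard [5]. Let $\Pi$ be a Datalog program with answer predicate $q$, and let $\Phi$ be such a union. Hide the intensional predicates of $\Pi$. Let $Q$ consist of $\Pi$ and one rule per member of $\Phi$, with a new visible head predicate $ans$. Let $P=Q\cup\{ans(\bar x)\gets q(\bar x)\}$, and use head identifiers.

Suppose that $\Pi$ is contained in $\Phi$. Missing identifier atoms can only shrink $q$. Hence, whenever the extra rule applies in some $T[X]$, a rule of $Q$ with the same head and identifier applies too. So $P$ and $Q$ have the same states and closed sets, and $P\equiv_r Q$. Otherwise, a database witnessing non-containment is an update that separates them. ∎

**Proof of Lemma 3.** By condition 1, every $E_1$- or $E_2$-successor of an element of $N$ lies in $N$. Choose $\rho(0,0)\in N$, an infinite $E_1$-path $\rho(0,0),\rho(1,0),\dots$ and an infinite $E_2$-path $\rho(0,0),\rho(0,1),\dots$.

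Inductively, let $\rho(i+1,j+1)$ be the element $u$ that condition 3 provides for $x=\rho(i,j)$, $y=\rho(i+1,j)$ and $z=\rho(i,j+1)$. All horizontal neighbours are then in $E_1$, and all vertical neighbours are in $E_2$. By condition 2, $\tau\circ\rho$ is a tiling. ∎

**Proof of Theorem 3.** Let $ok$ and $bad$ be hidden, and let $P$ be

$$
\begin{aligned}
ok(x,y,z)&\gets \mathrm{Fit}(x,y,z),\ e_2(y,u),\ e_1(z,u),\ e_1(y,y'),\ e_2(z,z').\\
bad&\gets e_1(x,y),\ e_2(x,z),\ \mathtt{not}\ ok(x,y,z).\\
goal&\gets e_1(x,y),\ e_2(x,z),\ \mathtt{not}\ bad.
\end{aligned}
$$

Let $Q$ be $P$ together with the fact $bad$. With head identifiers, only the second rule is not covered.

Suppose that $\Theta$ has a periodic tiling. Let $U$ consist of the facts over $e_1$, $e_2$ and the $p_\theta$ that describe the tiled torus. Then $goal$ is derived in $P\sqcup U$ but not in $Q\sqcup U$.

Conversely, suppose that $P\not\equiv_r Q$. In both programs, the existence of a state over $Y$ and its closed sets depend only on $Y$ and on the truth of $bad$. By Proposition 3, there is a $Y$ over which the two hidden parts disagree on $bad$ and which contains some pair $e_1(x,y),e_2(x,z)$.

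Both rules for $bad$ have the same identifier. So this identifier is in $Y$, and $bad$ is false for $P$. Thus $ok(x,y,z)$ is derived for all $e_1(x,y),e_2(x,z)\in Y$. The relations $e_1$ and $e_2$ then satisfy Lemma 3, and $\Theta$ has a tiling. The claim follows from Proposition 2. ∎

**Description of the candidates.** The next two proofs use the following facts. Fix $Y$. Let $C_a$ be the set of constants $x$ such that $dom(x)\in Y$ and the rule for $c_a(x)$ is on. Define $D_a$ in the same way from $d_a$. The possible extensions of $c_a$ and $d_a$ in a candidate are exactly these:

- if $a$ is high, $c_a=C_a$ and $d_a=\emptyset$;
- if $a$ is low, $c_a=\emptyset$ and $d_a=D_a$;
- if $a$ is free, $c_a$ is any set with $C_a\setminus D_a\subseteq c_a\subseteq C_a$, and $d_a=D_a\setminus c_a$.

When no mode is present, all guesses are free. The choices for different $a$ are independent. They determine $w_a$, $k$, $o$, $o'$, $pass_j$ and $f_j$, in this order. In particular, there is a candidate for each mode, and one without a mode.

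By tightness, a candidate is an answer set of $P^\circ_\Theta\cup Y$ iff it contains exactly those modes whose rule is on and has a true body.

**Proof of Lemma 4.** The atom $pass_i$ requires $m_i$. Hence:

(†) In a candidate containing neither $m_i$ nor $m_{i+1}$, the atom $f_i$ is true iff its rule is on.

Call $j\in\mathbb Z_7$ *ready* if the rule for $m_j$ is on and, unless $j=6$, the rule for $f_{j+1}$ is on. If the rule for $m_j$ is on and has a true body in some candidate, then $j$ is ready.

($\Rightarrow$) A candidate without a mode is not an answer set, so some $j$ is ready.

Let $j$ be ready, and let $A$ be any candidate containing $m_j$. The atom $f_{j-1}$, if it exists, is blocked by $m_j$. The atom $f_{j+1}$, if it exists, is true by (†). So the rule for $m_j$ is on and has a true body. For $i\notin\{j,j+1\}$, the rule for $m_i$ is blocked by $m_j$. Since $A$ is not an answer set, the rule for $m_{j+1}$ must be on and have a true body. Thus $j+1$ is ready, and $f_j\notin A$ if $j\ne0$.

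Going around the ring, every $j$ is ready. Hence all rules for the $m_j$ and $f_j$ are on. For $j\ne0$ and $A$ as above, $f_j\notin A$ and $m_{j+1}\notin A$ now force $pass_j\in A$.

($\Leftarrow$) Suppose that $A$ is an answer set. If it contained distinct modes $m_i$ and $m_j$, their rules would give $i=j-1$ and $j=i-1$. This is impossible modulo 7, so $A$ is a candidate.

If $A$ has no mode, then $f_2\in A$ by (†), and the body of the rule for $m_1$ is true. Now let $m_j\in A$. The atom $f_j$, if it exists, is false because $pass_j\in A$. The atom $f_{j+2}$, if it exists, is true by (†). So the body of the rule for $m_{j+1}$ is true. In both cases $A$ violates a rule that is on. ∎

**Proof of Lemma 5.** *Part 1.* Let $Y$ be successful. Call a ground rule *live* if it is on, its visible body literals hold in $Y$, and each atom $c_a(t)$ in its positive body has $t\in C_a$. Define two relations:

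- $J$ contains $(x,y,z)$ if the instance $(x,z)$ of the rule for $k$ and the instance $(x,y)$ of the rule for $o$ are both live;
- $S$ contains $(x,y,z,u)$ if some rule for $o'$ has a live instance with these values.

Each tuple of $J$ or $S$ comes with exactly one atom $c_a(t)$ for each $a$. We call $t$ its *$a$-argument*. In any candidate, $o$ is true iff all seven atoms of some tuple of $J$ are true. The same holds for $o'$ and $S$.

Let $E_1$ and $E_2$ be the projections of $J$ to $(x,y)$ and to $(x,z)$. By the definition of $J$,

$$(x,y)\in E_1\text{ and }(x,z)\in E_2\quad\text{imply}\quad(x,y,z)\in J.\tag{1}$$

The set $N$ of Lemma 3 is the set of first components of $J$. By test 1, it is non-empty.

We claim that the $a$-argument of every tuple of $J$ or $S$ lies in $D_a$. The truth of $w_a$ depends only on $Y$ and $d_a$. By test 2, it is false whenever $d_a=D_a$. In mode 3, choose $c_a=C_a\setminus D_a$, and $c_b=C_b$ for all $b\ne a$. Then $d_a=D_a$, so $w_a$ is false. By test 3, $o$ and $o'$ are false. Hence no tuple has its $a$-argument in $C_a\setminus D_a$, which proves the claim.

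Now take a tuple of $J$ or $S$ and one of the modes 4, 5, 6. For each free $a$, let $t_a$ be the $a$-argument of the tuple, and choose

$$c_a=(C_a\setminus D_a)\cup\{t_a\}.$$

The other guesses are high, so all seven atoms of the tuple are true. By the claim, every tuple whose seven atoms are true has $a$-argument $t_a$ for each free $a$. The three tests therefore give:

- Test 4: if $(x,y,z)\in J$, then $(x,y,z,u)\in S$ for some $u$.
- Test 5: if $(x,y,z,u)\in S$, then $(z,u)\in E_1$.
- Test 6: if $(x,y,z,u)\in S$, then $(y,u)\in E_2$.

Let $(x,y)\in E_1$ and $(x,z)\in E_2$. By (1) and test 4, there is a tuple $(x,y,z,u)\in S$. Its Fit-literals give condition 2 of Lemma 3. Tests 5 and 6 give condition 3. They also show that $y$ and $z$ are first components of $J$, which is condition 1. Hence $\Theta$ has a tiling.

*Part 2.* Take the points of a tiled torus as constants. Let $s_1$ and $s_2$ be its horizontal and vertical shifts, which commute. Let $Y$ contain $dom(x)$ and the tile atom of each point $x$. Switch on exactly the following ground rules:

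- all variable-free rules;
- the instances of the rules for $c_a$, $d_a$ and $w_a$ at every point;
- for each point $x$, the instance $(x,s_2x)$ of the rule for $k$, the instance $(x,s_1x)$ of the rule for $o$, and the instances $(x,s_1x,s_2x,s_1s_2x)$ of the rules for $o'$.

Then every $C_a$ and $D_a$ is the whole torus. The relation $J$ consists of the triples $(x,s_1x,s_2x)$, and $S$ consists of the quadruples $(x,s_1x,s_2x,s_1s_2x)$.

Tests 1 and 2 are immediate. If $o$ or $o'$ is true, then for each $a$ some $c_a(t)$ is true. So $d_a(t)$ is false and $w_a$ is true, which gives test 3. For test 4, if the triple at $x$ makes $o$ true, then the quadruple at $x$ makes $o'$ true. Finally, suppose that the quadruple at $x$ makes $o'$ true. Then $o$ is made true by the triple at $s_2x$ in mode 5, and by the triple at $s_1x$ in mode 6. ∎

**Proof of Theorem 4.** Obtain $Q_\Theta$ from $P_\Theta$ by replacing each rule, with variables $x_1,\dots,x_n$, by

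$$idle\gets dom(x_1),\dots,dom(x_n),$$

keeping its identifier. The atom $idle$ is hidden, and $Q_\Theta$ has a state over every $Y$. Neither program has visible heads or constraints, so in every state all subsets of $Y$ are closed.

By Lemmas 1 and 2, $P_\Theta\equiv_r Q_\Theta$ if $P^\circ_\Theta\cup Y$ has an answer set for every $Y$. If it has none for some $Y$, then the context $R=Y$ separates the two programs.

Suppose that $\Theta$ has a periodic tiling, and take $Y$ from Lemma 5(2). All rules for the atoms $pass_j$ are on, so every candidate containing $m_j$, with $j\ne0$, contains $pass_j$. By Lemma 4, $P^\circ_\Theta\cup Y$ has no answer set. Hence $P_\Theta\not\equiv_r Q_\Theta$.

Conversely, suppose that $P_\Theta\not\equiv_r Q_\Theta$. Then $P^\circ_\Theta\cup Y$ has no answer set for some $Y$. A candidate containing $pass_j$ satisfies test $j$, so $Y$ is successful by Lemma 4. By Lemma 5(1), $\Theta$ has a tiling.

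A decision procedure for $\equiv_r$ on these programs would therefore contradict Proposition 2. ∎
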